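# A Near-Maximal Separation Between the Anjos–Wolkowicz Relaxation and Local Relaxations of the Cut Polytope

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, semidefinite relaxations, metric polytope, Sherali–Adams hierarchy, integrality gap.

**Abstract**

Anjos and Wolkowicz proved that their relaxation SDP3 of max-cut is strictly tighter than the basic semidefinite relaxation with all triangle inequalities added. We show that the improvement can be almost as large as the Goemans–Williamson theorem permits, even against the Sherali–Adams constraints on any fixed number of vertices. There is a sequence of unweighted graphs on which SDP3 is asymptotically exact, while the ratio of the maximum cut to each of these strengthened bounds tends to $3/(2+\sqrt2)=0.87867\ldots$. No graph with nonnegative weights has a ratio below $0.87856\ldots$. More generally, every gap between the basic relaxation and SDP3 recurs, up to an arbitrarily small error, on a graph where these constraints fail to reduce it. The proof uses compactness and gives no bound on the size of the graphs.

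## 1 Introduction

The standard upper bound for the max-cut problem (MC) comes from the semidefinite program SDP1, which replaces the cut polytope $C_n$ by the elliptope $\mathcal E_n$. For nonnegative weights, Goemans and Williamson [10] proved that the maximum cut is at least $\alpha_{GW}=0.87856\ldots$ times this bound. No strengthening of SDP1 can therefore lower the bound by more than this factor.

The usual way to strengthen SDP1 is to add constraints that each involve few vertices. The triangle inequalities, which define the metric polytope $M_n$, are the first case. More generally, one can require every principal submatrix of order $k$ to lie in $C_k$ [1], or impose the stronger Sherali–Adams constraints on sets of $k$ vertices. We call these *local* constraints.

Anjos and Wolkowicz [2] instead lift the problem a second time. Their relaxation SDP3 has $O(n^3)$ equations and projects onto a set $F_n$ with
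$$C_n\subsetneq F_n\subsetneq \mathcal E_n\cap M_n\qquad(n\ge5).$$
The degree-4 sum-of-squares (SOS) relaxation, which has $\Theta(n^4)$ equations, is at least as tight as SDP3; see [14]. In the examples of [2], the SDP3 bound is always above $0.998$ times the bound from $\mathcal E_n\cap M_n$. We ask how small this ratio can be.

Earlier work compares local constraints with stronger opponents. Khot and Vishnoi [12] showed that the ratio of the *maximum cut* to the bound from $\mathcal E_n\cap M_n$ can approach $\alpha_{GW}$, and this persists under Sherali–Adams constraints [11, 18]. Building on [5], O'Donnell and Zhou [16] proved that SOS of some fixed degree bounds the maximum cut of the Khot–Vishnoi graphs to within a factor $0.952$. They also separated degree 4 from local constraints for the balanced separator problem. De, Mossel and Neeman [8] obtained any prescribed accuracy on the Khot–Vishnoi graphs, with a degree that depends on the accuracy. None of these results applies to SDP3. A recent preprint [17] proves that beating $\alpha_{GW}$ is NP-hard, which bears on the first inclusion above but does not compare two tractable relaxations.

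In this paper we show that, in the worst case, local constraints of fixed order recover none of the improvement of SDP3 over SDP1. Given any instance and any $k$, we find an unweighted graph whose $k$-local bound is essentially at least the SDP1 value of the instance, and whose SDP3 bound is essentially at most the SDP3 value of the instance (Theorem 7.1). Consequently, for each integer $m\ge4$ there are graphs for which, as fractions of the number of edges,

- every local bound of fixed order tends to $\cos^2(\pi/2m)$, and
- the SDP3 bound and the maximum cut both tend to $1-1/m$.

Each of these separations is optimal for the given value of the local bound. For $m=4$ the ratio is $0.87867\ldots$, within $1.2\cdot10^{-4}$ of $\alpha_{GW}$. For large $m$, local constraints certify that a fraction $\varepsilon$ of the edges must stay uncut, whereas SDP3 certifies about $\frac2\pi\sqrt\varepsilon$. The construction uses neither unique games nor the Majority is Stablest theorem.

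Section 2 fixes notation, and Section 3 gives a criterion for membership in $F_n$. In Section 4 we glue many copies of a locally feasible matrix into one such matrix. This is used in Section 5 to show that, if no separating graph existed, a single function applied entrywise would map every locally feasible matrix into $F_n$ with a good objective value. In Section 6 we prove that a slight modification of such a function maps the whole elliptope into $F_n$. The separation follows in Section 7, and Section 8 lists the resulting values.

## 2 Notation and Preliminaries

Matrices are indexed by finite sets $V$, and we write the subscript $n$ when $V=[n]=\{1,\dots,n\}$. We use the trace inner product $\langle A,B\rangle$, the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. The all-ones matrix of order $N$ is $J_N$.

For a symmetric matrix $K$, $\operatorname{unit}(K)$ is $K$ with its diagonal entries replaced by ones. For a real function $\phi$, the matrix $\phi(K)$ is obtained by applying $\phi$ to every entry. Two matrices are *$\varepsilon$-close* if corresponding entries differ by at most $\varepsilon$.

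### 2.1 The Relaxations

The elliptope $\mathcal E_V$ consists of the positive semidefinite matrices with unit diagonal. The cut polytope $C_V$ consists of the matrices $\mathbb E\,ff^T$, where $f$ is a random vector in $\{\pm1\}^V$.

Writing the matrix variable of SDP3 as a Gram matrix, we have $X\in F_V$ if and only if there are unit vectors $u_0$ and $u_{xy}=u_{yx}$ such that
$$u_{xx}=u_0,\qquad \langle u_{zx},u_{zy}\rangle=X_{xy}\qquad(x,y,z\in V).\tag{2.1}$$
The set $F_V$ is convex and compact, and $C_V\subseteq F_V\subseteq\mathcal E_V\cap M_V$ [2, Section 4].

For $k\ge2$, a *$k$-local system* is a family of probability distributions $p_S$ on $\{\pm1\}^S$, for $S\subseteq V$ with $|S|\le k$, such that $p_T$ is the marginal of $p_S$ whenever $T\subseteq S$. Define
$$R^k_V:=\{X\in\mathcal E_V:\ \text{some $k$-local system has }\mathbb E f_xf_y=X_{xy}\text{ for all }x,y\}.$$
This is SDP1 with the Sherali–Adams constraints, and $R_V^3=\mathcal E_V\cap M_V$. By averaging, we always take local systems to be invariant under $f\mapsto-f$.

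**Lemma 2.1** *Let $X\in F_V$, and let $P$ be a $V'\times V$ matrix with $\sum_y|P_{xy}|=1$ for every $x$. Then $\operatorname{unit}(PXP^T)\in F_{V'}$.*

**Proof.** For a map $\kappa:V'\to V$ and signs $\sigma_x$, the vectors $\sigma_x\sigma_yu_{\kappa(x)\kappa(y)}$ show that $(\sigma_x\sigma_yX_{\kappa(x)\kappa(y)})\in F_{V'}$. Independently for each $x$, choose $\kappa(x)=y$ with probability $|P_{xy}|$, and let $\sigma_x$ be the sign of $P_{x\kappa(x)}$. Take expectations. ■

The next lemma is a form of the robustness argument of Raghavendra and Steurer [18].

**Lemma 2.2** *Let $X\in\mathcal E_V$. Suppose we are given distributions $p_S$ on $\{\pm1\}^S$ and numbers $y_S$, for $1\le|S|\le k$, such that $y_{\{x,x'\}}=X_{xx'}$ for $x\ne x'$ and*
$$\Big|\mathbb E_{p_S}\prod_{x\in T}f_x-y_T\Big|\le\varepsilon\qquad(\emptyset\ne T\subseteq S).$$
*Then $(1-\theta)X+\theta I\in R_V^k$ whenever $2^k\varepsilon\le\theta\le1$. In particular, this conclusion holds if $X$ is $\varepsilon$-close to a matrix in $C_V$.*

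**Proof.** Put
$$p'_S(f)=2^{-|S|}\Big(1+(1-\theta)\sum_{\emptyset\ne T\subseteq S}y_T\prod_{x\in T}f_x\Big).$$
These functions sum to one, have consistent marginals, and have the required second moments. Comparing Fourier expansions gives
$$p'_S(f)\ge(1-\theta)p_S(f)+2^{-|S|}(\theta-2^k\varepsilon)\ge0.$$
For the last assertion, take the marginals of the distribution that defines the nearby matrix, and let $y_T$ be its moments for $|T|\neq2$. ■

### 2.2 The Bounds for Max-Cut

Our graphs are finite and loopless, and their weights are nonnegative and scaled to sum to one. Let
$$\operatorname{val}_G(X):=\mathbb E\,\frac{1-X_{xy}}2,$$
where the edge $xy$ is drawn according to its weight. The maxima of $\operatorname{val}_G$ over $C_V$, $\mathcal E_V$, $F_V$ and $R^k_V$ are denoted by $\mu^*$, $\nu_1^*$, $\nu_3^*$ and $\nu^*_{(k)}$ respectively. Goemans and Williamson [10] proved that
$$\mu^*\ge\alpha_{GW}\,\nu_1^*,\qquad\text{and}\qquad \mu^*\ge\tfrac1\pi\arccos(1-2\nu_1^*)\quad\text{if }\nu_1^*\ge0.845.\tag{2.2}$$

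## 3 A Criterion for Membership in $F_n$

We first replace the equations (2.1) by conditions that survive averaging of the vectors. For a related Gramian description of the degree-4 relaxation, see [4].

Call a symmetric matrix $K$ *admissible* if there are a unit vector $u_0$ and vectors $b_{xy}=b_{yx}$ $(x,y\in V)$ such that

- **(a)** $\langle u_0,b_{xy}\rangle=K_{xy}$ for all $x,y$;
- **(b)** $(\langle b_{zx},b_{zy}\rangle)_{x,y}\preceq K$ for all $z$;
- **(c)** $\|b_{xy}\|^2\ge K_{xx}+K_{yy}-1$ for all $x,y$.

By (b), an admissible matrix is positive semidefinite.

**Lemma 3.1** *If $K$ is admissible, then $\operatorname{unit}(K)\in F_V$. If $\operatorname{unit}(K\otimes J_N)\in F_{V\times[N]}$ for every $N$, then $K$ is admissible.*

**Proof.** Let $K$ be admissible. For each $z$, choose vectors $a_z(x)$, $x\in V$, with Gram matrix $K-(\langle b_{zx},b_{zy}\rangle)_{x,y}$. Place them in a new orthogonal summand, one for each $z$. For $x\ne y$,
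$$\|b_{xy}+a_x(y)+a_y(x)\|^2=K_{xx}+K_{yy}-\|b_{xy}\|^2\le1.$$
Complete this vector to a unit vector $u_{xy}$ using a new orthogonal direction reserved for $\{x,y\}$, and put $u_{xx}=u_0$. For distinct $x,y,z$,
$$\langle u_{zx},u_{zy}\rangle=\langle b_{zx},b_{zy}\rangle+\langle a_z(x),a_z(y)\rangle=K_{xy}.$$
The cases $z\in\{x,y\}$, $x\neq y$, of (2.1) follow from (a).

For the second statement, let $u_{(x,p)(y,q)}$ satisfy (2.1) for $\operatorname{unit}(K\otimes J_N)$, and set
$$\bar u_{(x,p),y}=\frac1N\sum_qu_{(x,p)(y,q)},\qquad b_{xy}=\frac1N\sum_p\bar u_{(x,p),y}.$$
Let $K^N$ be the matrix of block averages of $\operatorname{unit}(K\otimes J_N)$, so that $K^N\to K$. Then (a) holds for $K^N$. For fixed $(z,p)$, the vectors $\bar u_{(z,p),x}$ have Gram matrix $K^N$, so convexity of the squared norm gives (b) for $K^N$. Finally,
$$0\le\frac1{N^2}\sum_{p,q}\big\|u_{(x,p)(y,q)}-\bar u_{(x,p),y}-\bar u_{(y,q),x}+b_{xy}\big\|^2=1-K^N_{yy}-K^N_{xx}+\|b_{xy}\|^2,$$
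which is (c) for $K^N$. A limit point of the Gram matrices of $u_0$ and the $b_{xy}$ gives the result. ■

## 4 Gluing Copies of a Feasible Matrix

Fix $k\ge2$, $n\ge2$ and $A\in R_n^{3k}$. Let
$$\Sigma:=\{(i,j,i',j'):\ i\ne j,\ i'\ne j',\ A_{ij}=A_{i'j'}\}.$$
We construct a matrix in $R^k$ made of approximate copies of $A$. For every $(i,j,i',j')\in\Sigma$, the pair $(i,j)$ of each copy will nearly coincide with the pair $(i',j')$ of another copy.

### 4.1 Gluing Along a Forest

Consider a finite directed graph whose arcs are labelled by $\Sigma$ and whose underlying graph is a forest. Attach variables $f_{c,i}$, $i\in[n]$, to each node $c$. An arc $c\to c'$ with label $(i,j,i',j')$ imposes
$$f_{c,i}=f_{c',i'},\qquad f_{c,j}=f_{c',j'}.$$

Suppose that each node carries a distribution on some of its variables, including those used by its arcs, and that the two marginals at each arc agree. We *glue* these distributions by sampling outward from a root in each component, conditioning each new node on the two variables it shares with its parent.

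The result is the unique law that has the given node marginals, satisfies the imposed equalities, has independent components, and makes the two sides of each arc conditionally independent given the shared pair. Hence its marginal on a subtree is the glued law of that subtree. Variables not used by any arc may also be dropped.

We use two kinds of node distribution: the Gaussian law with covariance $A$, and the members of a $3k$-local system for $A$. In both cases the law of $(f_i,f_j)$ depends only on $A_{ij}$, so the marginals at each arc agree.

Let $\mathbb F$ be the free group on $\Sigma$. A reduced word $w\in\mathbb F$ describes a labelled path, where an inverse letter denotes an arc traversed backwards.

**Lemma 4.1** *Glue along the path described by $w$. The correlation $A(w)_{ij}$ between variable $i$ at the first node and variable $j$ at the last node is the same for both kinds of distribution.*

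**Proof.** In both cases $\mathbb E[f_l\mid f_i,f_j]$ is linear in $(f_i,f_j)$. For Gaussians this is standard. For signs, the conditional expectation is an odd function, and every odd function on $\{\pm1\}^2$ is linear. It is therefore the orthogonal projection of $f_l$ onto the span of $f_i$ and $f_j$, whose coefficients can be computed from $A$ alone. Conditioning at the last arc shortens the path by one, and induction completes the proof. ■

### 4.2 Passing to a Finite Graph

The following finite approximation is known in other forms [6, 15]. We include a proof.

**Lemma 4.2** *For all $L\ge1$ and $\varepsilon>0$ there are a finite quotient $\Gamma$ of $\mathbb F$, in which no nontrivial reduced word of length at most $L$ is the identity, and unit vectors $a_{g,i}$ $(g\in\Gamma,\ i\in[n])$ such that*
$$|\langle a_{g,i},a_{gw,j}\rangle-A(w)_{ij}|\le\varepsilon\qquad\text{whenever }|w|\le L.$$

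**Proof.** The ball $\mathbb B$ of radius $L$ in $\mathbb F$, with arcs $w\to ws$, is a labelled tree. Glue Gaussians along it. Round every variable by the same finitely valued function, with arbitrarily small mean square error. This gives a random pattern $\omega:\mathbb B\to\mathbb R^n$ with finitely many possible values.

For $s\in\Sigma$, let $\mathbb B_s=\{w\in\mathbb B:sw\in\mathbb B\}$. Left multiplication by $s$ is an isomorphism of labelled subtrees from $\mathbb B_s$ to $s\mathbb B_s$. Thus $(\omega(w))_{w\in\mathbb B_s}$ and $(\omega(sw))_{w\in\mathbb B_s}$ have the same law. These are linear equations with integer coefficients on the law of $\omega$, so arbitrarily close rational laws also satisfy them. Represent one of these as the uniform distribution on a finite multiset $\Omega$ of patterns.

The equations give, for each $s$, a permutation $\omega\mapsto\omega\cdot s$ of $\Omega$ with $(\omega\cdot s)(w)=\omega(sw)$ whenever $w,sw\in\mathbb B$. The same identity then holds for $s^{-1}$. These permutations define a right action of $\mathbb F$. Removing one letter at a time shows that $(\omega\cdot w)(1)=\omega(w)$ for $w\in\mathbb B$.

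Free groups are residually finite, so some normal subgroup of finite index avoids $\mathbb B\setminus\{1\}$. Intersect it with the kernel of the action, and let $\Gamma$ be the quotient. Let $a_{g,i}\in L^2(\Omega)$ be the function $\omega\mapsto(\omega\cdot g)(1)_i$. For $w\in\mathbb B$,
$$\langle a_{g,i},a_{gw,j}\rangle=\mathbb E_{\omega\in\Omega}\,\omega(1)_i\,\omega(w)_j,$$
which is arbitrarily close to $A(w)_{ij}$. In particular the norms are arbitrarily close to one, and we may normalize. ■

Lemma 4.2 says nothing about distant nodes. We make their vectors almost orthogonal by passing to the $\mathbb Z/2$-homology cover and using its wall metric, as in Arzhantseva, Guentner and Špakula [3]. Local distributions obtained by deleting random edges of a forest appear in [7].

**Theorem 4.1** *For every $\eta\in(0,1)$ there are a finite set $W$, permutations $c\mapsto cs$ of $W$ without fixed points $(s\in\Sigma)$, and a matrix $X^*\in R^k_{W\times[n]}$ with the following properties for every $c\in W$.*

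1. *$|X^*_{(c,i),(c,j)}-A_{ij}|\le2\eta$ for all $i,j$.*
2. *For $s=(i,j,i',j')\in\Sigma$, both $X^*_{(c,i),(cs,i')}$ and $X^*_{(c,j),(cs,j')}$ are at least $1-3\eta$.*

**Proof.** Put $\varepsilon=\eta/(2^kk^2)$, choose an integer $D$ with $(1-\eta)^D\le\varepsilon$, and apply Lemma 4.2 with $L=k^2D$.

*The cover.* The Cayley graph of $\Gamma$ has arcs $(g,s)$ from $g$ to $gs$, and it has no cycle of length at most $L$. To a walk starting at $1$, with arcs traversed in either direction, associate the set $c$ of arcs that it uses an odd number of times. Let $W$ be the collection of all these sets. The nodes of odd degree in $c$ determine the endpoint $g(c)$ of the walk. Define
$$cs:=c\,\triangle\,\{(g(c),s)\}.$$
This is a permutation of $W$ without fixed points, and $g(cs)=g(c)s$. Thus $W$, with arcs $c\to cs$, is a labelled graph with no cycle of length at most $L$.

Clearly $|c\triangle c'|\le\operatorname{dist}(c,c')$. Moreover,
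$$|c\triangle c'|\le L\quad\Longrightarrow\quad|c\triangle c'|=\operatorname{dist}(c,c').\tag{4.1}$$
Indeed, $c\triangle c'$ is then a forest whose set of odd-degree nodes is $\{g(c)\}\triangle\{g(c')\}$. It is therefore a path from $g(c)$ to $g(c')$, possibly empty, and following this path leads from $c$ to $c'$.

*The matrix.* On $V=W\times[n]$, define
$$X_{(c,i),(c',j)}:=(1-\eta)^{|c\triangle c'|}\,\langle a_{g(c),i},a_{g(c'),j}\rangle,\qquad X^*:=(1-\eta)X+\eta I.$$
The kernel $(1-\eta)^{|c\triangle c'|}$ is a principal submatrix of a tensor power of a positive semidefinite $2\times2$ matrix. By the Schur product theorem, $X\in\mathcal E_V$. Properties 1 and 2 follow from $A(1)=A$ and $A(s)_{ii'}=A(s)_{jj'}=1$.

*The local distributions.* Let $S\subseteq V$ with $|S|\le k$, and call $c$ a terminal of $S$ if some $(c,i)$ lies in $S$. Let $H_S$ consist of the terminals and the unique shortest paths between terminals at distance at most $D$. It has at most $L$ arcs, so it is a forest. Its leaves are terminals, so its degrees are at most $k$. At each node, at most $3k$ variables belong to $S$ or are used by arcs of $H_S$.

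Delete each arc of $H_S$ independently with probability $\eta$, and glue the local distributions of $A$ along the remaining forest. Let $p_S$ be the resulting law of the variables in $S$.

Let $T\subseteq S$, so that $H_T\subseteq H_S$, and use the same deletions in both forests. In either forest, the conditional law of the variables in $T$ depends only on the surviving paths between terminals of $T$. A path between two such terminals that lies in $H_S$ but not in $H_T$ has length greater than $D$, so it survives with probability at most $\varepsilon$. Hence $p_T$ and the marginal of $p_S$ are within $\binom k2\varepsilon$ in total variation. Their moments differ by at most $k(k-1)\varepsilon$.

Now let $T=\{(c,i),(c',j)\}$ be a pair. If $\operatorname{dist}(c,c')\le D$ and $w$ describes the shortest path, Lemma 4.1 shows that the correlation under $p_T$ is $(1-\eta)^{|w|}A(w)_{ij}$. By (4.1) and Lemma 4.2, this is within $\varepsilon$ of the corresponding entry of $X$. If $\operatorname{dist}(c,c')>D$, the correlation is zero. In that case $|c\triangle c'|>D$ by (4.1), so the entry of $X$ has absolute value at most $\varepsilon$.

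Take $y_T$ to be the entry of $X$ when $|T|=2$, and the moment under $p_T$ otherwise. Lemma 2.2 applies with error $k^2\varepsilon$ and $\theta=\eta$, and gives $X^*\in R^k_V$. ■

## 5 Reduction to Entrywise Maps

We now build a graph on which SDP3 must, on average, treat equal entries of $A$ alike.

**Lemma 5.1** *Let $A\in R_n^{3k}$ and $\delta>0$, and let $(i,j)$ be a random pair of indices with $A_{ij}<1$. There are a graph $G$ and a matrix $\bar X\in F_n$ such that*
$$\nu^*_{(k)}(G)\ge\mathbb E\,\frac{1-A_{ij}}2-\delta,\qquad\nu_3^*(G)=\mathbb E\,\frac{1-\bar X_{ij}}2,$$
*and $|\bar X_{pq}-\bar X_{p'q'}|\le\delta$ for all $(p,q,p',q')\in\Sigma$.*

**Proof.** Choose an integer $\ell$ with $2\sqrt{2n|\Sigma|/\ell}\le\delta$. Then choose $\eta$ so that $2\ell\sqrt{6\eta}+2\eta$ is smaller than $\delta$ and than every positive number $1-A_{pq}$. Apply Theorem 4.1 and put $V=W\times[n]$.

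Call the pairs in property 2 of that theorem *links*. They form a multigraph on $V$ with degrees at most $2|\Sigma|$. If $\mathcal L$ is its Laplacian, then $P=I-\mathcal L/(4|\Sigma|)$ is symmetric and stochastic, with spectrum in $[0,1]$.

A random edge $xy$ of $G$ is drawn as follows. Choose $c\in W$ uniformly and draw $(i,j)$. Run two independent walks of $\ell$ steps with transition matrix $P$, from $(c,i)$ and from $(c,j)$, and let $x,y$ be their endpoints.

The Gram vectors of $X^*$ at the ends of a link are at distance at most $\sqrt{6\eta}$. Therefore
$$|X^*_{xy}-A_{ij}|\le2\ell\sqrt{6\eta}+2\eta$$
for every outcome. In particular $X^*_{xy}<1$, so $G$ has no loops, and the bound on $\nu^*_{(k)}(G)$ follows.

Let $X\in F_V$ be optimal for $G$, and put $K=P^\ell XP^\ell$. This is the Gram matrix of vectors $v_x$ of norm at most one. Let $\bar X$ be the average over $c$ of the diagonal blocks of $\operatorname{unit}(K)$ indexed by $\{c\}\times[n]$. Lemma 2.1 and convexity give $\bar X\in F_n$. Independence of the walks gives the formula for $\nu_3^*(G)$.

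Since $(1-t)t^{2\ell}\le1/(2\ell)$ on $[0,1]$,
$$\sum_{\text{links }xx'}\|v_x-v_{x'}\|^2=\langle\mathcal L,K\rangle=4|\Sigma|\,\langle(I-P)P^{2\ell},X\rangle\le\frac{2n|\Sigma|\,|W|}{\ell}.$$
For $s=(p,q,p',q')\in\Sigma$, the map $c\mapsto cs$ is a permutation. By the Cauchy–Schwarz inequality,
$$|\bar X_{pq}-\bar X_{p'q'}|\le\mathbb E_c\|v_{c,p}-v_{cs,p'}\|+\mathbb E_c\|v_{c,q}-v_{cs,q'}\|\le2\sqrt{2n|\Sigma|/\ell}\le\delta.$$
■

Call $\phi:[-1,1]\to[-1,1]$ a *$k$-rounding* if $\operatorname{unit}(\phi(A))\in F_V$ for every $V$ and every $A\in R_V^k$. No regularity of $\phi$ is assumed.

**Theorem 5.1** *Let $t$ be a random variable with finitely many values in $(-1,1)$, and let $\delta>0$ and $\beta\in\mathbb R$. Suppose that every graph with $\nu^*_{(k)}\ge\mathbb E(1-t)/2-\delta$ has $\nu_3^*\ge\beta$. Then some $3k$-rounding $\phi$ satisfies $\mathbb E(1-\phi(t))/2\ge\beta$.*

**Proof.** The functions $[-1,1]\to[-1,1]$ form a compact space in the product topology, and each required condition is closed. It is therefore enough to satisfy the inequality together with the rounding condition for finitely many matrices in $R^{3k}$.

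Let $A$ be the direct sum of these matrices and of one $2\times2$ correlation matrix for each value of $t$, with that value off the diagonal. Taking the blocks independent shows that $A\in R^{3k}$. Choose a random pair $(i,j)$ such that $A_{ij}$ is distributed as $t$.

Apply Lemma 5.1 with errors tending to zero. A limit point $\bar X$ of the resulting matrices lies in $F$ and satisfies $\mathbb E(1-\bar X_{ij})/2\ge\beta$. Each off-diagonal entry $\bar X_{pq}$ depends only on $A_{pq}$. Define $\phi(A_{pq})=\bar X_{pq}$ for $p\ne q$, and $\phi=0$ elsewhere. Passing to the diagonal blocks gives the rounding conditions. ■

## 6 Extending an Entrywise Map to the Elliptope

A $k$-rounding is only required to work on locally feasible matrices. In this section we show that its odd part, slightly contracted, works on every correlation matrix.

### 6.1 A Power Series Expansion

We use two classical theorems.

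- *Bernstein* (see [20, Chapter IV]). Suppose the forward differences of $f:[0,1)\to\mathbb R$ satisfy $\Delta_\gamma^jf(t)\ge0$ for all $j\ge0$, $t\ge0$ and $\gamma>0$ with $t+j\gamma<1$. Then $f$ is given on $[0,1)$ by a power series with nonnegative coefficients.
- *Schoenberg* [19]. Suppose $f$ is continuous on $[-1,1]$ and $f(Y)\succeq0$ for every correlation matrix $Y$. Then $f$ is given on $[-1,1]$ by a power series with nonnegative coefficients.

Let $\phi$ be a $k$-rounding and $0<\lambda<1$. Put
$$\psi(t):=\frac{\phi(\lambda t)-\phi(-\lambda t)}2,\qquad\varepsilon_0:=2^{-k}(1-\lambda).\tag{6.1}$$
Say that $A\in\mathcal E_V$ is *nearly cut* if it is $\varepsilon_0$-close to a matrix in $C_V$.

**Lemma 6.1** *The function $\psi$ has the following properties.*

1. *$\psi(A)$ is admissible whenever $A$ is nearly cut.*
2. *$\phi(\lambda t)\ge\psi(t)$ for all $t\in[-1,1]$.*
3. *$\psi(t)=\sum_ja_jt^j$ on $[-1,1]$, where $0\le a_j\le\lambda^j$ and $\sum_ja_j\le1$.*

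**Proof.** (1) On $V\times[N]\times\{\pm1\}$, let $A'$ have entry $\sigma\sigma'A_{xy}$ in position $((x,p,\sigma),(y,q,\sigma'))$. It is nearly cut, so Lemma 2.2 gives $\operatorname{unit}(\lambda A')\in R^k$. Hence $\operatorname{unit}(\phi(\lambda A'))\in F$. Apply Lemma 2.1 with the matrix whose row $(x,p)$ has entry $\sigma/2$ in column $(x,p,\sigma)$. This gives $\operatorname{unit}(\psi(A)\otimes J_N)\in F$ for every $N$, and Lemma 3.1 applies.

(2) For $0\le t<1$, the matrix on $[N]\times\{\pm1\}$ with unit diagonal and off-diagonal entries $t\sigma\sigma'$ lies in the cut polytope. Its rounded image is positive semidefinite. Summing the entries of that image gives
$$2N+2N(N-1)\phi(t)+2N^2\phi(-t)\ge0.$$
Letting $N\to\infty$ yields $\phi(t)+\phi(-t)\ge0$, which implies (2).

(3) Suppose that $K$ is a matrix for which $\operatorname{unit}(K\otimes J_N)$ is nearly cut for every $N$. By (1), $\psi(\operatorname{unit}(K\otimes J_N))\succeq0$. Averaging the blocks and letting $N\to\infty$ gives $\psi(K)\succeq0$. We apply this observation twice.

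First let $K_{xy}=t+\gamma|x\cap y|$ for $x,y\subseteq[j]$, where $t\ge0$, $\gamma>0$ and $t+j\gamma<1$. Then $\operatorname{unit}(K\otimes J_N)$ is the correlation matrix of the following random signs:

- with probability $t$, all variables equal one uniform sign;
- for each $i\in[j]$, with probability $\gamma$, the variables $(x,p)$ with $i\in x$ share one uniform sign and the others are independent and uniform;
- otherwise all variables are independent and uniform.

Hence
$$0\le\sum_{x,y}(-1)^{|x|+|y|}\psi(t+\gamma|x\cap y|)=\Delta_\gamma^j\psi(t).$$
This holds for every $\lambda<1$, so Bernstein's theorem applies to the odd part of $\phi$ on $[0,1)$. Its coefficients are nonnegative and sum to at most one. We obtain the stated expansion of $\psi$ on $[0,1]$. Since $\psi$ is odd, it is continuous on $[-1,1]$.

Next let $K=\varepsilon_0Y$, where $Y$ is any correlation matrix. Then $\operatorname{unit}(K\otimes J_N)$ is a correlation matrix that is $\varepsilon_0$-close to $I$, so $\psi(\varepsilon_0Y)\succeq0$. By Schoenberg's theorem, $\psi$ is given by a single power series on $[-\varepsilon_0,\varepsilon_0]$. Oddness forces $a_j=0$ for even $j$, so the expansion holds on all of $[-1,1]$. ■

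### 6.2 The Extension

A configuration of unit vectors may violate a triangle inequality, but no pair of its points violates anything. We therefore take many random rotations of the configuration and keep only two points from each. The Gram matrix of this sample is nearly cut. We then recover the missing vectors $b_{xy}$ by polynomial approximation.

**Theorem 6.1** *Let $\phi$ be a $k$-rounding, let $0<\lambda<1$, and define $\psi$ by (6.1). Then $\operatorname{unit}(\psi(Y))\in F_n$ for every $Y\in\mathcal E_n$.*

**Proof.** We may assume $n\ge2$. By Lemma 3.1 it suffices to show that $\psi(Y)$ is admissible. We work on the unit sphere of $\mathbb R^r$ with its uniform probability measure, and let $r\to\infty$ with $n$, $k$ and $\lambda$ fixed. Put
$$D=\lceil\log r\rceil,\qquad D'=\lceil\log^3r\rceil,\qquad N=\lceil e^{\sqrt r}\rceil.$$

*Polynomial approximation.* Let $\Phi(x)=\bigoplus_j\sqrt{a_j}\,x^{\otimes j}$. Then $\langle\Phi(x),\Phi(y)\rangle=\psi(\langle x,y\rangle)$ and $\|\Phi(x)\|\le1$. The truncation $\Phi_D$ to degrees at most $D$ satisfies
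$$\|\Phi(x)-\Phi_D(x)\|\le\tau_D:=\Big(\sum_{j>D}\lambda^j\Big)^{1/2}.$$

Let $h(x)\in\mathbb R^d$ list the values at $x$ of an orthonormal basis of the polynomials of degree at most $D$ on the sphere. Then $d\le(r+1)^D=\exp(O(\log^2r))$. The kernel $\langle h(x),h(y)\rangle$ is rotation invariant, so $\|h(x)\|^2=d$ for every $x$.

Put $\Theta=\mathbb E_z\,\Phi(z)h(z)^T$. The function $\Theta h$ is the best $L^2$ approximation of $\Phi$ by a vector-valued polynomial of degree at most $D$. By rotation invariance, the norm of the error is the same at every point. Therefore
$$\|\Phi(y)-\Theta h(y)\|\le\tau_D\qquad\text{for every }y.\tag{6.2}$$

*The sample.* Let $\mathbf y=(y_1,\dots,y_n)$ be a uniformly random rotation of a fixed configuration with Gram matrix $Y$. Define
$$\Psi(\mathbf y)=\big(1,\ (\Phi_{D'}(y_i)\otimes h(y_j))_{i,j\in[n]}\big).$$
This vector has squared norm at most $1+n^2d$ and lies in a space of dimension $d'=\exp(O(\log^4r))$.

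Independently, draw $N$ uniform points $z_1,\dots,z_N$ and, for each two-element set $e\subseteq[n]$, draw $N$ copies $\mathbf y^{e,1},\dots,\mathbf y^{e,N}$ of $\mathbf y$. Let $U$ be the indexed family consisting of the $z_l$ and the points $y_i^{e,l}$ with $i\in e$. With probability tending to one, the following hold.

- **(S1)** Members of $U$ from different draws have inner product at most $\varepsilon_0$ in absolute value.
- **(S2)** The operator $\hat\Theta=\frac1N\sum_l\Phi(z_l)h(z_l)^T$ satisfies $\|\hat\Theta-\Theta\|_F\le N^{-1/4}$.
- **(S3)** For every $e$, $\big\|\frac1N\sum_l\Psi(\mathbf y^{e,l})\Psi(\mathbf y^{e,l})^T-\mathbb E\,\Psi\Psi^T\big\|_F\le N^{-1/4}$.

Indeed, (S1) fails with probability at most $2n^4N^2e^{-\varepsilon_0^2r/2}$, by the standard bound on spherical caps. By Chebyshev's inequality, (S2) and (S3) fail with probabilities at most $dN^{-1/2}$ and $n^2(1+n^2d)^2N^{-1/2}$. Fix a sample with all three properties.

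By (S1), the Gram matrix $A$ of $U$ is $\varepsilon_0$-close to a block diagonal correlation matrix with blocks of order at most two. Such a matrix lies in the cut polytope. By Lemma 6.1, $\psi(A)$ is admissible, with vectors $u_0$ and $b_{zx}$ $(z,x\in U)$. Condition (b) says that for each $z\in U$ there is a linear map $B_z$ with
$$\|B_z\|\le1,\qquad B_z\Phi(x)=b_{zx}\quad(x\in U).$$
In particular, $B_z\Phi(x)=B_x\Phi(z)$ for $x,z\in U$.

*The missing vectors.* For arbitrary points $x,y$ of the sphere, define
$$\hat b(x,y):=\frac1N\sum_l\langle h(y),h(z_l)\rangle\,B_{z_l}\Phi_{D'}(x).$$
This is the image of $\Phi_{D'}(x)\otimes h(y)$ under a fixed linear map of norm at most $\sqrt d$.

Suppose that $x\in U$. Replacing $\Phi_{D'}(x)$ by $\Phi(x)$ changes $\hat b(x,y)$ by at most $d\tau_{D'}$. Since $B_{z_l}\Phi(x)=B_x\Phi(z_l)$, the resulting vector is $B_x\hat\Theta h(y)$. By (S2) and (6.2),
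$$\|\hat b(x,y)-B_x\Phi(y)\|\le d\tau_{D'}+\sqrt d\,N^{-1/4}+\tau_D=o(1),\tag{6.3}$$
uniformly over $x\in U$ and all $y$.

*Averaging.* Let $Z(\mathbf y)$ be the Gram matrix of $u_0$ and the $n^2$ vectors $\hat b_{ij}=\hat b(y_i,y_j)$. Let $\bar Z=\mathbb E\,Z(\mathbf y)$, where $\mathbf y$ is a fresh random rotation. Each entry of $Z(\mathbf y)$ is a quadratic form in $\Psi(\mathbf y)$ whose matrix has operator norm at most $d$, and hence Frobenius norm at most $d\sqrt{d'}$. Since $d\sqrt{d'}\,N^{-1/4}\to0$, property (S3) gives
$$\bar Z=\frac1N\sum_lZ(\mathbf y^{e,l})+o(1)\qquad\text{for every }e.\tag{6.4}$$

Take $\mathbf y=\mathbf y^{e,l}$ and $i,j\in e$, possibly equal. Then $y_i,y_j\in U$. By (6.3), the properties of the vectors $b_{zx}$, and $\|B_{y_i}\|\le1$,
$$\|\hat b_{ij}-\hat b_{ji}\|^2=o(1),\qquad\langle u_0,\hat b_{ij}\rangle=\psi(Y_{ij})+o(1),$$
$$\|\hat b_{ij}\|^2\ge2\psi(1)-1-o(1),\qquad\big(\langle\hat b_{ip},\hat b_{iq}\rangle\big)_{p,q\in[n]}\preceq\psi(Y)+o(1)I.$$
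The left side of each relation is linear in $Z(\mathbf y)$. By (6.4), the matrix $\bar Z$ satisfies the same relations. Since $\bar Z$ does not depend on $e$, it satisfies them for all $i,j\in[n]$.

The matrices $\bar Z$ are positive semidefinite of order $n^2+1$, and the last relation bounds their diagonals. A limit point as $r\to\infty$ is the Gram matrix of vectors that satisfy the relations with no error. These vectors show that $\psi(Y)$ is admissible. ■

## 7 Examples Proving the Separation

We can now prove the main theorem. The instance $Q$ may have entries of both signs.

**Theorem 7.1** *Let $Q$ be a symmetric $n\times n$ matrix with zero diagonal and $\sum_{i,j}|Q_{ij}|=1$, and put*
$$q_1=\max_{X\in\mathcal E_n}\langle Q,X\rangle,\qquad q_3=\max_{X\in F_n}\langle Q,X\rangle.$$
*For every $k\ge3$ and $\delta>0$ there is a finite simple unweighted graph $G$ with*
$$\nu^*_{(k)}(G)\ge\frac{1+q_1}2-\delta,\qquad\nu_3^*(G)\le\frac{1+q_3}2+\delta.$$

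**Proof.** We first find a weighted graph. Assume $\delta<1$, put $\lambda=1-\delta$, and let $Y\in\mathcal E_n$ attain $q_1$. Draw $(i,j)$ with probability $|Q_{ij}|$ and put $t=-\lambda\operatorname{sgn}(Q_{ij})Y_{ij}$. Since $q_1\le1$,
$$\mathbb E\,\frac{1-t}2=\frac{1+\lambda q_1}2\ge\frac{1+q_1}2-\frac\delta2.$$

Suppose that no weighted graph has the required properties. Then Theorem 5.1 applies with $\delta/2$ in place of $\delta$ and with $\beta=(1+q_3)/2+\delta$. Let $\phi$ be the resulting $3k$-rounding, and define $\psi$ by (6.1). Part 2 of Lemma 6.1, the oddness of $\psi$, and Theorem 6.1 give
$$\beta\le\mathbb E\,\frac{1-\phi(t)}2\le\frac12+\frac12\langle Q,\operatorname{unit}(\psi(Y))\rangle\le\frac{1+q_3}2,$$
a contradiction.

It remains to remove the weights at an arbitrarily small cost. Let $G$ have vertex set $V$ and edge weights $w_{xy}$ summing to one. Form $G_N$ on $V\times[N]$ by joining $(x,p)$ and $(y,q)$, for $x\ne y$, independently with probability $w_{xy}$. Its adjacency matrix $A_N$ satisfies
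$$\mathbb E\operatorname{trace}(A_N-\mathbb EA_N)^4=O(N^3),$$
so some outcome has $\|A_N-\mathbb EA_N\|=O(N^{3/4})$. For this outcome $\langle A_N-\mathbb EA_N,X\rangle=o(N^2)$, uniformly over the elliptope. Taking $X$ to be the all-ones matrix shows that $G_N$ has $(1+o(1))N^2$ edges. Hence
$$\operatorname{val}_{G_N}(X)=\operatorname{val}_G(\operatorname{unit}(PXP^T))+o(1)$$
uniformly over the elliptope, where $P$ averages over $[N]$.

Lemma 2.1 now gives $\nu_3^*(G_N)\le\nu_3^*(G)+o(1)$. Since $X\otimes J_N\in R^k$ whenever $X\in R^k$, we also have $\nu^*_{(k)}(G_N)\ge\nu^*_{(k)}(G)-o(1)$. ■

We apply the theorem to a cycle with one sign reversed. That the triangle inequalities are sharp at the angles $\pi/m$ is a familiar fact; compare [9, 13].

**Example 7.1** *Let $n=m\ge4$, and define $Q$ by*
$$\langle Q,X\rangle=\frac1m\Big(\sum_{i=1}^{m-1}X_{i,i+1}-X_{1m}\Big).$$

The unit vectors in the plane at angles $i\pi/m$ show that $q_1\ge\cos(\pi/m)$. On $F_m\subseteq M_m$ the triangle inequalities give $1-X_{1m}\le\sum_{i<m}(1-X_{i,i+1})$, so $q_3\le1-2/m$.

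**Corollary 7.1** *For every integer $m\ge4$ there is a sequence of simple unweighted graphs along which*
$$\mu^*\to1-\frac1m,\qquad\nu_3^*\to1-\frac1m,\qquad\nu^*_{(k)}\to\cos^2\frac\pi{2m}\quad\text{for every fixed }k\ge3.$$

**Proof.** For $j\ge3$, apply Theorem 7.1 to Example 7.1 with order $j$ and error $1/j$. Since $R^j\subseteq R^k$ for $j\ge k$, the resulting graphs satisfy
$$\liminf\nu^*_{(k)}\ge\cos^2\frac{\pi}{2m}>0.845,\qquad\limsup\nu_3^*\le1-\frac1m.$$
By (2.2) and $\nu_1^*\ge\nu^*_{(k)}$, for large $j$ we have
$$\nu_3^*\ge\mu^*\ge\tfrac1\pi\arccos(1-2\nu^*_{(k)}).$$
The right side is continuous and strictly increasing in $\nu^*_{(k)}$, and it equals $1-1/m$ at $\cos^2(\pi/2m)$. All three limits follow. ■

Our last result compares the worst-case ratios.

**Corollary 7.2** *For every $k\ge3$, with infima taken over graphs with nonnegative weights,*
$$0.87856\ldots=\alpha_{GW}\ \le\ \inf_G\frac{\nu_3^*(G)}{\nu^*_{(k)}(G)}\ =\ \inf_G\frac{\nu_3^*(G)}{\nu_1^*(G)}\ \le\ \frac3{2+\sqrt2}=0.87867\ldots$$

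**Proof.** The first infimum is at least the second because $\nu^*_{(k)}\le\nu_1^*$. For the reverse inequality, apply Theorem 7.1 with $Q$ equal to minus the normalized weighted adjacency matrix of any given graph, and let $\delta\to0$. The lower bound follows from (2.2). The upper bound is Corollary 7.1 with $m=4$. ■

## 8 Comparison of the Relaxations

Table 1 evaluates the limits in Corollary 7.1. The case $k=3$ is SDP1 with all triangle inequalities. The last column compares the fractions of edges that the two relaxations certify to be uncut, and it grows like $4m/\pi^2$.

| $m$ | $\mu^*$ and $\nu_3^*$ | $\nu^*_{(k)}$ | $\nu_3^*/\nu^*_{(k)}$ | $(1-\nu_3^*)/(1-\nu^*_{(k)})$ |
|---|---|---|---|---|
| 4 | 0.7500 | 0.8536 | 0.8787 | 1.71 |
| 5 | 0.8000 | 0.9045 | 0.8845 | 2.09 |
| 10 | 0.9000 | 0.9755 | 0.9226 | 4.09 |
| 100 | 0.9900 | 0.9998 | 0.9902 | 40.53 |

Table 1: Limiting values for the graphs of Corollary 7.1

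Two questions are not settled here. We do not know whether the infimum in Corollary 7.2 equals $\alpha_{GW}$. The corollary reduces this to a comparison of SDP3 with SDP1 alone. Also, because Theorem 5.1 uses compactness, we do not know how many vertices are needed before a separation of this size appears.

## References

[1] E. ADAMS, M.F. ANJOS, F. RENDL, and A. WIEGELE. A hierarchy of subgraph projection-based semidefinite relaxations for some NP-hard graph optimization problems. *INFOR*, 53, 2015.

[2] M.F. ANJOS and H. WOLKOWICZ. A tight semidefinite relaxation of the cut polytope. Research Report CORR 2000-19, University of Waterloo, 2000.

[3] G. ARZHANTSEVA, E. GUENTNER, and J. ŠPAKULA. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 22, 2012. arXiv:1101.1993.

[4] A.S. BANDEIRA and D. KUNISKY. A Gramian description of the degree 4 generalized elliptope. arXiv:1812.11583, 2018.

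[5] B. BARAK, F.G.S.L. BRANDÃO, A.W. HARROW, J. KELNER, D. STEURER, and Y. ZHOU. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

[6] L. BOWEN. Periodicity and circle packings of the hyperbolic plane. *Geom. Dedicata*, 102, 2003.

[7] M. CHARIKAR, K. MAKARYCHEV, and Y. MAKARYCHEV. Integrality gaps for Sherali–Adams relaxations. In *STOC*, 2009.

[8] A. DE, E. MOSSEL, and J. NEEMAN. Majority is stablest: discrete and SoS. In *STOC*, 2013. arXiv:1211.1001.

[9] U. FEIGE and G. SCHECHTMAN. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures Algorithms*, 20, 2002.

[10] M.X. GOEMANS and D.P. WILLIAMSON. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42:1115–1145, 1995.

[11] S. KHOT and R. SAKET. SDP integrality gaps with local $\ell_1$-embeddability. In *FOCS*, 2009.

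[12] S. KHOT and N.K. VISHNOI. The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. *J. ACM*, 62, 2015. arXiv:1305.4581.

[13] G. KINDLER and R. O'DONNELL. Gaussian noise sensitivity and Fourier tails. In *CCC*, 2012.

[14] M. LAURENT. Semidefinite relaxations for max-cut. In *The Sharpest Cut*, MPS-SIAM Series on Optimization. SIAM, 2004.

[15] A. LUBOTZKY and Y. SHALOM. Finite representations in the unitary dual and Ramanujan groups. In *Discrete Geometric Analysis*, Contemp. Math. 347. American Mathematical Society, 2004.

[16] R. O'DONNELL and Y. ZHOU. Approximability and proof complexity. In *SODA*, 2013. arXiv:1211.1958.

[17] OPENAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, September 2026.

[18] P. RAGHAVENDRA and D. STEURER. Integrality gaps for strong SDP relaxations of unique games. In *FOCS*, 2009.

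[19] I.J. SCHOENBERG. Positive definite functions on spheres. *Duke Math. J.*, 9:96–108, 1942.

[20] D.V. WIDDER. *The Laplace Transform.* Princeton University Press, 1941.
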